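# Topological Expressivity of ReLU Neural Networks with Imprecise Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ergen and Grillo constructed ReLU networks whose decision regions have large Betti numbers, and showed that these survive sufficiently small perturbations of the weights. We ask how much topology can survive a perturbation of *prescribed* size, namely a relative error $\rho$ in every weight. With $d$ inputs and one hidden layer of $n$ neurons, the Betti numbers can be of order $n^d$. For fixed small $\rho$, we show that the number of holes that can be guaranteed is $\Theta(n^{d-1})$ when $d\ge4$, and that the number of holes that can survive individually is $\Theta(n^{\lceil d/2\rceil})$. We also determine the dependence on $\rho$, for the second quantity when $d$ is even. The full order $n^d$ is attainable exactly when $\rho=O(1/n)$. The upper bounds extend to every depth, where they affect only the last hidden layer. A folding construction without cancellation shows that the earlier layers keep their whole contribution even if every weight is off by 99%.

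## 1 Introduction

To choose an architecture for a classification task, one needs to know which decision regions it can produce. Data sets often have nontrivial topology, and experiments indicate that trained networks simplify it layer by layer (Naitzat et al., 2020). The Betti numbers of a decision region, which count its components and holes, are therefore a natural measure of expressivity.

Ergen and Grillo (2024) proved lower and upper bounds on these numbers for ReLU networks. They also showed that their lower bound holds on a ball in parameter space, without estimating its radius. Weights, however, are stored with a given number of significant digits, so the size of the error is fixed before the network is chosen. This raises a question that does not seem to have been studied: *how much topological expressivity does an architecture retain at a given relative precision?*

Fix an architecture $A=(d,n_1,\ldots,n_L,1)$ with $d\geq2$. A vector $p$ of weights, including biases, defines a function $F_p\colon\mathbb R^d\to\mathbb R$ by alternating affine maps with the coordinatewise map $\sigma(t)=\max(0,t)$. Its decision region in $K=[0,1]^d$ is $X(p)=\{x\in K:F_p(x)\le0\}$. For $0<\rho<1$, let
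$$U_\rho(p)=\{u:\ |u_j-p_j|\le\rho|p_j|\text{ for all }j\}.$$
This is the error model of floating-point numbers. Unlike a Euclidean ball, it respects the rescaling symmetries of ReLU networks.

We can require that every perturbed network has many holes, or that all of them have the *same* holes.

**Definition 1.** The *guaranteed Betti number* of $p$ is
$$\beta_k^{\rm gu}(p,\rho)=\min_{u\in U_\rho(p)}\beta_k(X(u)).$$
The *stable Betti number* $\beta_k^{\rm st}(p,\rho)$ is the largest $N$ for which there are a finite simplicial complex $Y$ and a continuous family of maps $\varphi_u\colon Y\to X(u)$, $u\in U_\rho(p)$, each of rank at least $N$ on $H_k$. The maxima over all $p$ of architecture $A$ are denoted by $\beta_k^{\rm gu}(A,\rho)$ and $\beta_k^{\rm st}(A,\rho)$.

We have $\beta_k^{\rm st}(p,\rho)\le\beta_k^{\rm gu}(p,\rho)\le\beta_k(X(p))$. All three agree if there are homeomorphisms $X(p)\to X(u)$ that depend continuously on $u$.

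### 1.1 Main Results

Throughout, $0\le k\le d-1$ and
$$n=n_L,\qquad m=\min\{n,1/\rho\},\qquad \Pi_j=\prod_{1\le\ell\le j}n_\ell^d,\qquad\rho_0=\frac1{500d}.$$
Empty products equal $1$. Implied constants depend only on $d$ and $L$, unless $\rho$ is said to be fixed.

**Theorem 2.** *Let $n\ge500d^3$ and $n_\ell\ge2d$ for all $\ell$.*

1. *If $\rho\le\rho_0$, then $\beta_k^{\rm st}(A,\rho)\in\Omega(\Pi_{L-2}\,n^{\lfloor d/2\rfloor}m^{\lceil d/2\rceil})$.*
2. *If $\rho\le\rho_0$, then $\beta_k^{\rm gu}(A,\rho)\in\Omega(\Pi_{L-2}\,n^{d-1}m)$.*
3. *If $d=2k+1$, then $\beta_k^{\rm st}(A,\rho)\in\Omega(\Pi_{L-2}\,n^{\lceil d/2\rceil})$ for every $\rho<1$.*
4. *For every $\rho<1$, we have $\beta_k^{\rm st}(A,\rho)\in\Omega(\Pi_{L-1}\,n)$.*

Part 4 attains, in every degree $k$, the order that Ergen and Grillo obtain for $k=0$. It does so while every weight varies independently within an arbitrary constant factor. Our main contribution is the following upper bound.

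**Theorem 3.** *For every architecture and every $\rho\in(0,1)$:*

1. $\beta_k^{\rm st}(A,\rho)\in O(\Pi_{L-1}\,n^{\lceil d/2\rceil}m^{\lfloor d/2\rfloor})$.
2. *$\beta_k^{\rm gu}(A,\rho)\in O(\Pi_{L-1}\,n^{d-1}m)$ if $d\geq4$. For $d\in\{2,3\}$ this holds with an additional factor $\log(2n/m)$.*

Together, the two theorems give sharp orders of growth.

**Corollary 4.** *Let $L=1$, $n\geq500d^3$ and $\rho\le\rho_0$.*

1. *If $d\ge4$, then $\beta_k^{\rm gu}(A,\rho)\in\Theta(n^{d-1}m)$ for every $k$.*
2. *If $d$ is even, then $\beta_k^{\rm st}(A,\rho)\in\Theta((nm)^{d/2})$ for every $k$.*
3. *For every $d$ and fixed $\rho$, we have $\max_k\beta_k^{\rm st}(A,\rho)\in\Theta(n^{\lceil d/2\rceil})$.*
4. *For every $d$ and $k$, either quantity has order $n^d$ if and only if $\rho\in O(1/n)$.*

*With all orders multiplied by $\Pi_{L-1}$, the same holds at every depth if all $n_\ell\geq2d$ and $n_{L-1}$ is bounded.*

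Stability also separates architectures that ordinary Betti numbers do not. Both $(d,n,1)$ and $(d,n,2d+2,1)$ have maximal Betti numbers of order $n^d$. By Proposition 12, the second retains this order for every $\rho<1$. Theorem 3 then gives the following.

**Corollary 5.** *For even $d$ and fixed $\rho$, one hidden layer needs $\Omega(n^2)$ neurons to match a stable Betti number of the architecture $(d,n,2d+2,1)$.*

### 1.2 Related Work

#### 1.2.1 Topology of Decision Regions

Betti numbers were introduced as a measure of expressivity by Bianchini and Scarselli (2014). The topology of ReLU decision regions is studied by Grigsby and Lindsey (2020), Grigsby et al. (2022), and Ergen and Grillo (2024), whose paper is the closest to this one. More recently, Gharesifard (2026) gave worst-case bounds for analytic activations, and Beshkov (2026) considered the image of a network. The upper bounds on Betti numbers in this literature do not improve when stability is required.

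#### 1.2.2 Expressivity and Precision

Folding the input space goes back to Montúfar et al. (2014), and Serra et al. (2018) give upper bounds on the number of linear regions. Özkan and Hirsch (2026) study how the growth of this number survives random perturbations of the tent map. Karner et al. (2022) study its behaviour under floating-point training, and Ou et al. (2024) determine approximation errors for quantized weights. These works do not address topology.

#### 1.2.3 Methods

We count long persistence bars by approximating a function locally and gluing the estimates. This scheme, and the inequality that makes it work, are taken from Buhovsky et al. (2022), who treat Sobolev functions. Integrating such counts to bound total persistence appears in Cohen-Steiner et al. (2010). Our subdivision uses the sampling technique of Clarkson and Shor (1989) and Chazelle and Friedman (1990), as in the shallow cuttings of Matoušek (1992). Making signs predictable through widely separated coefficients is the idea behind patchworking (Viro, 2006).

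### 1.3 Notation and Definitions

We write $[N]=\{1,\ldots,N\}$ and use rational homology. A *$k$-link* of $F$ is a pair of maps
$$\gamma^-\colon S^k\to\{F<0\},\qquad \gamma^+\colon S^{d-1-k}\to\{F>0\}$$
with nonzero linking number in $\mathbb R^d$. Links are *separated* if they lie in pairwise disjoint convex sets.

We say that $p$ has $N$ *guaranteed links* if $F_u$ has $N$ separated $k$-links in $K$ for every $u\in U_\rho(p)$. They are *stable links* if they can be chosen continuously in $u$. Rescaling the input commutes with relative perturbations, so it suffices to construct links in a fixed compact subset of $[0,\infty)^d$. Unused neurons get zero weights.

Sections 2 and 3 present the constructions and the arguments. The proofs omitted there are in the appendix.

## 2 Lower Bound

All holes in this section are certified by links.

**Lemma 6.** *If $p$ has $N$ guaranteed links, then $\beta^{\rm gu}_k(p,\rho)\ge N$. If they are stable, then $\beta^{\rm st}_k(p,\rho)\ge N$.*

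Our model link consists of two spheres in $[0,3]^d$:
$$\Sigma^-=\partial\big([0,2]^k\times\{1\}^{d-1-k}\times[0,2]\big),\qquad\Sigma^+=\partial\big(\{1\}^k\times[0,2]^{d-1-k}\times[1,3]\big).$$
The box bounded by $\Sigma^-$ meets $\Sigma^+$ transversally in the single point $(1,\dots,1)$, so the linking number is $\pm1$.

Call $a\in\mathbb Z^d$ *admissible* if $a_j\equiv1\pmod4$ for $k<j<d$, and $a_j\equiv0\pmod4$ otherwise. The corresponding cubes $a+[0,3]^d$ are pairwise disjoint. A *parity* of $\xi\in\mathbb R$ is any number $\chi\in[0,1]$, subject to $\chi=\xi\bmod2$ when $\xi$ is an integer.

**Lemma 7.** *Let $a$ be admissible. Suppose that for each $\xi\in a+[0,3]^d$ there are parities $\chi_j$ of $\xi_j$ with*
$$\Big|g(\xi)-\Big(\sum_j\chi_j-k-\tfrac12\Big)\Big|<\tfrac12 .$$
*Then $g<0$ on $a+\Sigma^-$ and $g>0$ on $a+\Sigma^+$.*

To compute parities, we use neurons that behave like threshold gates in logarithmic coordinates. Let $\rho\le\rho_0$, $T=16/\rho^2$ and $N=\lfloor n/d\rfloor$. For $i\in[N]$, define the *switch*
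$$s_i(x,x')=\sigma(1-T^{-i}x-T^ix').$$
Write $x=T^{\xi-1/2}$ and $x'=T^{-\xi'-1/2}$, allowing $\xi=-\infty$. The switch is *on* if $\xi\le i\le\xi'$, and then its value is close to $1$. It is *off* if $i\le\xi-1$ or $i\ge\xi'+1$, and then it vanishes.

Two inputs thus select an interval of switches, whose alternating sum records the parities of both endpoints. Errors accumulate only over this interval, so its length can be of order $m$. There are about $nm$ such intervals. With $r=\lfloor d/2\rfloor$, put
$$F(x)=\sum_{j=1}^r\Big(1+\sum_{i=1}^N(-1)^{i+1}s_i(x_{2j-1},x_{2j})\Big)+(d-2r)\sum_{i=1}^N(-1)^{i+1}s_i(0,x_d)-k-\tfrac12.\tag{1}$$

**Proposition 8.** *For $n\geq500d^3$, the network (1) has $\Omega(n^{\lfloor d/2\rfloor}m^{\lceil d/2\rceil})$ stable links.*

If the holes may depend on the perturbation, we can use all switches at once. We add a drift that no perturbation can cancel, which forces the decision boundary to cross the grid somewhere:
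$$F(x)=\sum_{j=1}^d\sum_{i=1}^N\big((-1)^{i+1}+10\rho\big)s_i(0,x_j)-3\rho N.\tag{2}$$

**Proposition 9.** *For $d/N\le\rho\le\rho_0$, the network (2) has $\Omega(n^{d-1}/\rho)$ guaranteed links.*

The remaining constructions work for every $\rho<1$. The usual folding map is an alternating sum whose terms nearly cancel. We avoid cancellation by carrying the positive and negative parts separately and reading only their ratio.

Let $n^*$ be the largest width, and now set
$$\kappa=\frac{1+\rho}{1-\rho},\qquad T=4\kappa^2,\qquad M>2\kappa n^*T^{n^*+1}.$$
The *position* of a pair $y,z>0$ is the number $\xi$ with $z/y=T^{\xi+1/2}$. A *fan* of size $N$ on $(y,z)$ consists of the neurons $a_i=\sigma(z-T^iy)$ for $0\le i<N$. Its output pair is
$$y'=\sum_{i\text{ even}}M^ia_i,\qquad z'=\sum_{i\text{ odd}}M^ia_i.$$
A *chain* starts with $(y,z)=(1,x)$ and applies one fan per layer to the previous output pair. The pairs are not neurons: their coefficients are absorbed into the weights of the next layer. In a perturbed network, $y'$ and $z'$ denote the same sums of the perturbed activations.

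**Lemma 10.** *Consider a chain of fans of sizes $N_1,\dots,N_j$. For every perturbation $u$, there are $\prod_\ell(N_\ell-1)$ disjoint compact subintervals of $[T^{1/2},T^{n^*+1/2}]$ with the following properties. On each of them all neurons are affine, and the position of the final pair is a homeomorphism onto $[0,n^*]$. The inverse homeomorphisms depend continuously on $u$.*

A sum of fans on disjoint pairs of homogeneous coordinates gives the middle Betti number in odd dimension. Chains give the bounds for deep networks.

**Proposition 11.** *If $d=2k+1$, then some network of architecture $(d,n,1)$ has $\lfloor n/(4k+4)\rfloor^{k+1}$ stable links.*

**Proposition 12.** *Let $n_\ell\geq2d$ for all $\ell$, and put $Q_j=\prod_{\ell\le j}(\lfloor n_\ell/d\rfloor-1)^d$.*

1. *Let $L\geq2$. If a network of architecture $(d,n,1)$ has $N$ guaranteed (or stable) links, then some network of architecture $A$ has $Q_{L-2}N$ guaranteed (or stable) links.*
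2. *Some network of architecture $A$ has $Q_{L-1}\lfloor(n-2d+2)/4\rfloor$ stable links.*

Theorem 2 follows from Lemma 6 and Propositions 8, 9, 11 and 12. If $\rho<d/\lfloor n/d\rfloor$, we apply Proposition 9 with the latter value in place of $\rho$.

## 3 Upper Bound

One direction in parameter space suffices for the upper bound. Let $a_1,\dots,a_n$ be the neurons of the last hidden layer, let $a_0=1$, and write
$$F=\sum_{i=0}^nw_ia_i,\qquad S=\sum_{i=0}^n|w_i|a_i.$$
For $0\le t\le\rho$, replacing each $w_i$ by $w_i-t|w_i|$ gives a parameter $u(t)\in U_\rho(p)$ that computes $F-tS$. Put $X_t=X(u(t))$. If $w_0\ne0$, then $X_t=\{F/S\le t\}$. The quantity $S/|F|$ is the usual condition number of a sum (Higham, 2002).

Let $N_\varepsilon(f)$ be the number of bars of length greater than $\varepsilon$ in the persistent homology of the sublevel sets of $f$. We count all degrees and include infinite bars.

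**Theorem 13.** *If $w_0\neq0$ and $0<\varepsilon\le1$, then on $K$*
$$N_\varepsilon(F/S)\in O\big(\Pi_{L-1}\,n^{\lceil d/2\rceil}\min\{n,1/\varepsilon\}^{\lfloor d/2\rfloor}\big).$$

The proof has three ingredients. For a simplex $\Delta$, let $N^*_\varepsilon(f,\Delta)$ be the maximum of $N_\varepsilon(f|_{\Delta'})$ over all faces $\Delta'\subseteq\Delta$. The first ingredient glues local estimates.

**Lemma 14.** *Let $f$ be a quotient of piecewise linear functions, with positive denominator, on a finite simplicial complex $\mathcal T$ of dimension at most $d$. Then*
$$N_{4^d\varepsilon}(f)\in O\Big(\sum_{\Delta\in\mathcal T}N^*_\varepsilon(f,\Delta)\Big).$$

In the next two statements, $g_i$ are affine functions on a simplex $\Delta$ of dimension at most $d$. We put $F=\sum_i\pm\sigma(g_i)$ with arbitrary signs, and $S=\sum_i\sigma(g_i)$. The second ingredient is a rough bound that does not depend on the number of terms.

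**Lemma 15.** *Suppose that $S\ge s>0$ on $\Delta$. Let $I$ be the set of $i$ for which $g_i$ takes both signs on $\Delta$, and let*
$$W=\sum_{i\in I}\min\Big\{1,\frac{\max_\Delta g_i}{\varepsilon s}\Big\}.$$
*Then $N^*_\varepsilon(F/S,\Delta)\in O((1+W)^{d^2})$.*

The third ingredient is the case of one hidden layer.

**Proposition 16.** *If the terms are $g_0,\ldots,g_n$, where $g_0$ is a positive constant, then for $0<\varepsilon\le1$*
$$N^*_\varepsilon(F/S,\Delta)\in O\big(n^{\lceil d/2\rceil}\min\{n,1/\varepsilon\}^{\lfloor d/2\rfloor}\big).$$

The exponent $\lceil d/2\rceil$ arises as follows. After homogenization, $S(y)=\int_0^\infty\#\{i:g_i(y)\geq s\}\,ds$ measures how many half-spaces of $\mathbb R^{d+1}$ contain $y$. Since $F/S$ is constant along rays, we may slide the domain towards the origin until every point lies in few of these half-spaces. The complexity of this shallow part of an arrangement is governed by that of a convex $(d+1)$-polytope with $n$ facets, which is $O(n^{\lceil d/2\rceil})$.

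**Proof of Theorem 13.** Start with a triangulation of $K$. For $\ell=1,\ldots,L-1$, cut it by the zero sets of the preactivations of layer $\ell$, which are affine on each simplex, and subdivide barycentrically. By (G1) in Appendix A, we obtain $O(\Pi_{L-1})$ simplices. The preactivations of layer $L$ are affine on each of them. Apply Proposition 16 with $4^{-d}\varepsilon$, and then Lemma 14. ∎

**Proof of Theorem 3.** Assume first that $w_0\neq0$.

(1) Let $\varphi$ be a family as in Definition 1, of rank at least $N$. The maps $\varphi_{u(0)}$ and $\varphi_{u(\rho)}$ are homotopic in $X_\rho$, and the first factors through $X_0$. Hence $H_k(X_0)\to H_k(X_\rho)$ has rank at least $N$. So $N$ bars contain $[0,\rho]$, and $N\le N_{\rho/2}(F/S)$.

(2) Each bar contributes at most the minimum of its length and $\rho$ to the first integral below, so
$$\rho\,\beta_k^{\rm gu}(p,\rho)\le\int_0^\rho\beta_k(X_t)\,dt\le\int_0^\rho N_\varepsilon(F/S)\,d\varepsilon .$$
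If $\rho\le1/n$, the right side is $O(\rho\,\Pi_{L-1}n^d)$. Otherwise it is at most a constant times
$$\Pi_{L-1}\Big(n^{d-1}+n^{\lceil d/2\rceil}\int_{1/n}^\rho\varepsilon^{-\lfloor d/2\rfloor}d\varepsilon\Big).$$
The bracket is $O(n^{d-1})$ for $d\ge4$, and $O(n^{d-1}\log(2n\rho))$ for $d\in\{2,3\}$.

If $w_0=0$, replace it by $-\eta$ with $\eta>0$. This enlarges $X_t$ to $\{F-tS\le(1+t)\eta\}$. For each fixed $t$ and small $\eta$, the inclusion is a homotopy equivalence, because $F-tS$ is piecewise linear on a compact polyhedron. The bound on the rank therefore passes to the limit, and so does the bound on $\int_0^\rho\beta_k(X_t)\,dt$, by Fatou's lemma. ∎

## 4 Extensions of the Results

**Unbounded inputs.** Both theorems also hold for decision regions in all of $\mathbb R^d$. Lemma 6 does not use $K$, and the proof of Theorem 3 gives the same constants for every cube. Independent homology classes of a region are represented, and remain independent, in its intersection with every sufficiently large cube. This transfers the rank bound, and Fatou's lemma transfers the integral bound.

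**Errors in the output layer only.** If the hidden layers are exact, the folding map of Montúfar et al. (2014) can replace Proposition 12(1), which turns $\Pi_{L-2}$ into $\Pi_{L-1}$. Our upper bound perturbs only output weights. In this model, Corollary 4 therefore holds at every depth without the assumption that $n_{L-1}$ is bounded.

**Rounded weights.** Rounding to $s$ significant bits, with unrestricted exponents, causes a relative error of at most $2^{-s}$. Our lower bounds are thus attained by rounded networks. In particular, Theorem 2(4) is attained with all nonzero weights of the form $\pm2^j$.

## 5 Conclusion, Limitations and Outlook

For one hidden layer and $d\geq4$, the number of holes has three different maximal orders. It is $n^d$ for exact weights, $n^{d-1}$ if the count must survive a small fixed relative error, and $n^{\lceil d/2\rceil}$ if the holes themselves must survive. The exponential growth with depth is unaffected.

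Three gaps remain. For odd $d$, we do not determine the dependence of $\beta_k^{\rm st}$ on $\rho$, or its order for $k\neq(d-1)/2$. For $d\in\{2,3\}$, the bounds on $\beta_k^{\rm gu}$ differ by a logarithm. If the last two hidden layers are both wide and all weights are perturbed, then for fixed $\rho$ we only place $\beta^{\rm st}_k$ between $\Pi_{L-1}n$ and $\Pi_{L-1}n^{\lceil d/2\rceil}$. These agree for $d=2$.

Our constructions use weights of exponentially different sizes. It would be interesting to know the trade-off when the range of exponents is limited as well.

## Appendix A. Mathematical Background

### A.1 Polyhedral Geometry

We refer to Matoušek (2002, Chapter 6). A family of hyperplanes is *simple* if any members with a common point have linearly independent normals.

**(G1)** If a simplex of dimension at most $d$ is cut by $r\ge1$ hyperplanes, the barycentric subdivision has $O(r^d)$ simplices. Indeed, a maximal flag of cells is determined by an ordered list of at most $d$ cutting or facet hyperplanes and a side of each.

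**(G2)** (Chazelle and Friedman, 1990.) Given $h$ hyperplanes in $\mathbb R^d$ and $r>1$, one can subdivide $\mathbb R^d$ into $O(r^d)$ possibly unbounded simplices, the interior of each meeting at most $h/r$ of the hyperplanes.

**(G3)** (Clarkson and Shor, 1989.) Consider $h$ half-spaces in $\mathbb R^D$ whose boundaries form a simple family. For $l\geq1$, the arrangement has $O(h^{\lfloor D/2\rfloor}l^{\lceil D/2\rceil})$ vertices that lie in the interior of at most $l$ of the half-spaces.

**(G4)** Fix a generic linear height function. Every polytopal complex has a *bottom-vertex triangulation*. Its simplices are the sets $\operatorname{conv}(v_0,\ldots,v_j)$, where $C_0\subset\dots\subset C_j$ are cells, $v_i$ is the lowest vertex of $C_i$, and the $v_i$ are distinct.

### A.2 Topology

All functions below are quotients of piecewise linear functions, with positive denominator, on compact polyhedra.

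**(P1)** If $F$ and $S$ are affine on the simplices of a triangulation, then $N_0(F/S)$ is at most the number of simplices. Indeed, $\{F-tS\le0\}$ deformation retracts onto the subcomplex spanned by the vertices it contains. In particular, all our barcodes are finite.

**(P2)** (Cohen-Steiner et al., 2007.) If $\|f-g\|_\infty\le\varepsilon/2$, then $N_\varepsilon(f)\le N_0(g)$.

**(P3)** (Buhovsky et al., 2022, Section 3.) If $U\to V\to W$ is an exact sequence of persistence modules with finite barcodes, then $N_{2\varepsilon}(V)\le N_\varepsilon(U)+N_\varepsilon(W)$.

## Appendix B. Lower Bound

### B.1 Proofs of Lemmas 6 and 7

The region $X(u)$ misses each $\gamma_j^+$, so linking with $\gamma_j^+$ is a linear functional on $\tilde H_k(X(u))$. It is nonzero on $\gamma_j^-$. It vanishes on $\gamma_i^-$ for $i\ne j$, because that cycle bounds in a convex set missing $\gamma_j^+$. The classes $\gamma_i^-$ are therefore independent. For stable links, take $Y$ to be a disjoint union of $N$ spheres. This proves Lemma 6.

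On $a+\Sigma^-$, the coordinates with $k<j<d$ are even integers, and so is at least one other coordinate. Hence $\sum_j\chi_j\le k$. On $a+\Sigma^+$, the first $k$ coordinates are odd integers, and so is at least one other. Hence $\sum_j\chi_j\ge k+1$. This proves Lemma 7. ∎

### B.2 Proof of Proposition 8

Up to sign, a perturbed term of (1) is
$$\lambda_0\,\sigma\big(\lambda_1-\lambda_2T^{\xi-i-1/2}-\lambda_3T^{i-\xi'-1/2}\big),\qquad|\lambda_j-1|\le\rho.$$
It always lies in $[0,1+3\rho]$. Since $T^{-1/2}=\rho/4$, it vanishes if the switch is off and is at least $1-3\rho$ if the switch is on.

Use the logarithmic coordinates of the switches in each pair. If $d$ is odd, also put $x_d=T^{-\xi_d-1/2}$. Let $\mu=\min\{N,1/(12d\rho)\}$, so that $\mu\geq40$ and $\mu\in\Theta(m)$. Consider the region
$$1\le\xi_{2j-1},\qquad \xi_{2j-1}+1\le\xi_{2j}\le\min\{N,\xi_{2j-1}+\mu\}\qquad(j\in[r]),$$
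with the further condition $0\le\xi_d\le\mu$ if $d$ is odd. For integers $\xi\le\xi'$,
$$1+\sum_{i=\xi}^{\xi'}(-1)^{i+1}=(\xi\bmod2)+(\xi'\bmod2).$$
At a nonintegral endpoint, exactly one switch is neither on nor off. Giving it any value in $[0,1]$ interpolates between the two neighbouring parities.

Each inner sum in (1) has at most $\mu+3$ nonzero terms on our region, and the output bias has absolute value at most $d$. So for suitable parities, $F_u$ differs from $\sum_j\chi_j-k-\frac12$ by at most $3\rho d(\mu+4)<\frac12$.

The region contains $\Omega((N\mu)^r\mu^{d-2r})$ admissible cubes. They correspond to disjoint boxes in the coordinates $x$. By Lemma 7, each contains a link that does not depend on $u$. ∎

### B.3 Proof of Proposition 9

Fix $u$ and put $x_j=T^{-\xi_j-1/2}$. Then $F_u=\sum_jW_j(\xi_j)-\theta$, where $W_j$ is the perturbed $j$-th inner sum and $2\rho N\le\theta\le4\rho N$.

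Let $h_{ji}$ be the product of the perturbed bias and the perturbed output weight of the $i$-th switch of coordinate $j$. It is within $4\rho$ of $(-1)^{i+1}+10\rho$, so
$$e_{ji}:=h_{ji}-(-1)^{i+1}\in[6\rho,14\rho].$$
For $\xi\in[0,N]$ and $b=\lfloor\xi\rfloor$, we have
$$\Big|W_j(\xi)-\sum_{i\le b}h_{ji}-\tau h_{j,b+1}\Big|\le2\sum_{l\ge0}T^{-l-1/2}\le\rho$$
for some $\tau\in[0,1]$. The term with $\tau$ is absent if $\xi$ is an integer.

Put $E_j(b)=\sum_{i\le b}e_{ji}$. On an interval $[a_j,a_j+3]\subseteq[0,N]$, the value $W_j(\xi)-E_j(a_j)$ is thus within $43\rho$ of a parity of $\xi$. As $43d\rho<\frac14$, Lemma 7 applies to every admissible cube in $[0,N]^d$ with
$$\Big|\sum_jE_j(a_j)-\big(\theta-k-\tfrac12\big)\Big|\le\tfrac14.\tag{3}$$
Since $\rho N\ge d$, this condition asks the sum to lie in an interval of length $\frac12$ inside $[\rho N/2,4\rho N]$.

Choose $a_1,\ldots,a_{d-1}\in[0,N/(28d)]$ with the prescribed residues. There are $\Omega(N^{d-1})$ choices, and each has $\sum_{j<d}E_j(a_j)\le\rho N/2$. As $a_d$ runs through the multiples of $4$ in $[0,N-3]$, the value $E_d(a_d)$ increases from $0$ to at least $6\rho(N-6)\ge5\rho N$, in steps of at most $56\rho$. Hence at least $\lfloor1/(112\rho)\rfloor$ values of $a_d$ satisfy (3). ∎

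### B.4 Proof of Lemma 10

The two members of a pair are positive combinations of disjoint sets of nonnegative quantities. At every point, the perturbed preactivation of $a_i$ therefore equals $\lambda z-\lambda'T^iy$ for some $\lambda,\lambda'\in[1-\rho,1+\rho]$. Recall that $T^{1/2}=2\kappa$. At position $\xi$, the preactivation is negative if $i\ge\xi+1$, and it lies in $[(1-\rho)z/2,(1+\rho)z]$ if $i\le\xi$.

Suppose that the nonzero neurons are $a_0,\ldots,a_b$ with $b\le\xi$. They are within a factor $2\kappa$ of each other, so the choice of $M$ gives
$$z'/y'<T^{-n^*-1}\ \text{ if $b$ is even},\qquad z'/y'>T^{n^*+1}\ \text{ if $b$ is odd}.\tag{4}$$
In particular:

(∗) At an integer position $b\in[0,N-1]$, every perturbation of $z'-y'$ is negative if $b$ is even and positive if $b$ is odd.

We now use induction on the length of the chain. For the empty chain, take $[T^{1/2},T^{n^*+1/2}]$. Given an interval for the first $j-1$ fans and an integer $0\le b\le N_j-2$, consider the subinterval where the position lies in $[b,b+1]$. There, the new neurons $a_0,\ldots,a_b$ are positive, and those from $a_{b+2}$ on vanish. The preactivation of $a_{b+1}$ is affine in $x$, negative at position $b$ and positive at position $b+1$.

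Let $J$ be the part of this subinterval where that preactivation is nonnegative. On $J$ all neurons are affine and $y'\geq a_0>0$. At the two endpoints of $J$, (4) applies with $b$ and with $b+1$. So $z'/y'$ is a nonconstant fractional linear function on $J$, and it maps an interval in the interior of $J$ homeomorphically onto $[T^{1/2},T^{n^*+1/2}]$.

This gives $N_j-1$ disjoint intervals inside each old one. On each, the point with a given position solves a nondegenerate linear equation whose coefficients are continuous in $u$ and in the position. ∎

### B.5 Proof of Proposition 11

Let $r=k+1$ and $N=\lfloor n/r\rfloor$. Group the $2r$ coordinates $(1,x_1,\ldots,x_d)$ into pairs $(y_j,z_j)$. Put a fan of size $N$ on each pair and set $F=\sum_j(z_j'-y_j')$. Every $F_u$ extends to $\mathbb R^{2r}$ as a sum of positively homogeneous functions, one on each coordinate plane.

Let $v_j(b)$ be the vector $(1,T^{b+1/2})$ in the $j$-th plane. For $b\in(4\mathbb Z\cap[0,N-4])^r$, let $\gamma^-$ be the join of the pairs $\{v_j(b_j),v_j(b_j+2)\}$. Let $\gamma^+$ be the join of the pairs $\{v_j(b_j+1),v_j(b_j+3)\}$. Both are $k$-spheres. By (∗), every $F_u$ is negative on $\gamma^-$ and positive on $\gamma^+$.

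Project radially to $S^d$. Replacing the first pair of $\gamma^-$ by the segment it spans gives a disk bounded by $\gamma^-$. This disk meets $\gamma^+$ only at $v_1(b_1+1)$. The intersection is topologically transversal, because in each of the other planes the two negative rays alternate with the two positive rays. So the linking number is $\pm1$.

Translate both spheres by $\tau\sum_jv_j(b_j+1)$. For small $\tau>0$, the signs are preserved for all $u$ by compactness, and hence so is the linking number. The spheres now lie in the interior of the cone spanned by the vectors $v_j(b_j)$ and $v_j(b_j+3)$. These open convex cones lie in the positive orthant and are disjoint for different $b$. Central projection to $\{y_1=1\}$ gives $\lfloor N/4\rfloor^r$ separated links that do not depend on $u$. ∎

### B.6 Proof of Proposition 12

(1) Apply to each input coordinate a chain of $L-2$ fans of sizes $\lfloor n_\ell/d\rfloor$, with final pair $(y_j,z_j)$. In layer $L-1$, use the $d$ neurons $\sigma(\Lambda(z_j-Ty_j))$. On each interval from Lemma 10, such a preactivation is affine, negative at position $0$ and positive at position $1$. By compactness, for large $\Lambda$ it exceeds $1$ at position $1$ for every $u$.

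So there are $Q_{L-2}$ disjoint boxes, depending continuously on $u$, which the first $L-1$ layers map affinely onto $K$. Append the given network and pull its links back to each box.

(2) Use chains of $L-1$ fans. This gives $Q_{L-1}$ disjoint boxes, on each of which the positions $\xi_1,\ldots,\xi_d$ of the final pairs are coordinates.

In the last hidden layer, put a fan of size $N=n-2d+2$ on $(y_d,z_d)$, with output pair $(y',z')$. For $j<d$, use two neurons to compute
$$h_j=\sigma(z_j-T^2y_j)+\sigma(Ty_j-z_j).$$
After any perturbation, $h_j$ is nonnegative, vanishes at $\xi_j=1$ and is positive at $\xi_j\in\{0,2\}$. Set
$$F=z'-y'+\Lambda\Big(\sum_{k<j<d}h_j-\sum_{j\le k}h_j\Big).$$

Let $b\in4\mathbb Z\cap[0,N-4]$ and consider a point of $(0,\ldots,0,b)+\Sigma^-$. There $h_j=0$ for $k<j<d$. If $\xi_d\in\{b,b+2\}$, then $F_u<0$ by (∗). Otherwise $\xi_j\in\{0,2\}$ for some $j\le k$. By compactness, one large $\Lambda$ then makes $F_u<0$ at all such points, for all $u$. In the same way, $F_u>0$ on $(0,\ldots,0,b)+\Sigma^+$.

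Each box thus contains $\lfloor N/4\rfloor$ separated links, and they depend continuously on $u$ by Lemma 10. ∎

## Appendix C. Upper Bound

### C.1 Proof of Lemma 14

We prove the bound for $N_{4^j\varepsilon}$ by induction on $j=\dim\mathcal T$. The case $j=0$ is immediate. Let $\mathcal T'$ be the $(j-1)$-skeleton, and put $Z_t=\{f\le t\}$ and $\delta=4^{j-1}\varepsilon$. By excision,
$$H_*(Z_t,Z_t\cap\mathcal T')=\bigoplus_{\dim\Delta=j}H_*(Z_t\cap\Delta,Z_t\cap\partial\Delta).$$
Apply (P3) to the long exact sequence of the pair on the left, and to that of each pair on the right. This gives
$$N_{4\delta}(f)\le N_\delta(f|_{\mathcal T'})+\sum_{\dim\Delta=j}\big(N_\delta(f|_\Delta)+N_\delta(f|_{\partial\Delta})\big).$$
The induction hypothesis bounds the first term. Applied to $\partial\Delta$, which has boundedly many faces, it shows that each summand is $O(N^*_\varepsilon(f,\Delta))$. ∎

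### C.2 Proof of Lemma 15

Passing to a face does not increase $W$, so it suffices to bound $N_\varepsilon$ on $\Delta$. Work in the affine hull of $\Delta$, and scale so that $\varepsilon s=1$. Let $h$ be the number of terms. Call $i\in I$ *large* if $\max_\Delta g_i>1$, and *small* otherwise. At most $W$ indices are large.

For each small $i$, choose a generic $\theta_i\in[\frac1{9h},\frac1{8h}]$ and take the hyperplanes $\{g_i=j\theta_i\}$ for the integers $1\le j\le\max_\Delta g_i/\theta_i$. These are distinct, and there are at most $9hW$ of them. Apply (G2) with $r=9(W+1)$.

Consider a resulting simplex whose interior meets $\Delta$. If $c_i$ hyperplanes of index $i$ meet its interior, then $\sum_ic_i\le h$. On its intersection with $\Delta$, the function $\sigma(g_i)$ varies by at most $(c_i+1)\theta_i$. The variations of all small terms therefore sum to at most $\frac14$.

Cut $\Delta$ by the facet hyperplanes of these simplices and by the zero sets of the large $g_i$. By (G1), we obtain a triangulation with $O(r^{d^2})$ simplices. Let $\tilde F$ and $\tilde S$ interpolate $F$ and $S$ linearly on it.

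Only small terms fail to be affine on a simplex. Hence $|F-\tilde F|\le\frac14$ and $|S-\tilde S|\le\frac14$. Since $\tilde S\ge s$ and $|F|\le S$,
$$\Big|\frac FS-\frac{\tilde F}{\tilde S}\Big|\le\frac{|F-\tilde F|+|S-\tilde S|}{\tilde S}\le\frac1{2s}=\frac\varepsilon2.$$
Now apply (P2) and (P1). ∎

### C.3 Proof of Proposition 16

The claimed bound increases with $d$. It therefore suffices to bound $N_\varepsilon(F/S)$ on a simplex $\Delta_0$ of dimension exactly $d$, where we now allow $d=1$. Put
$$D=d+1,\qquad b=D(D+1),\qquad\mu=\max\{2b,\lceil4^d/\varepsilon\rceil\}.$$
If $\mu>n$, the bound $O(n^d)$ from (G1) and (P1) suffices. So assume $\mu\le n$.

**Step 1: Half-spaces.** Place $\Delta_0$ in $\{y_D=1\}\subset\mathbb R^D$ and extend the $g_i$ linearly. Then $f=F/S$ is constant along the rays of the cone over $\Delta_0$. Discard terms that vanish identically, and split $g_0$ into $8\mu$ equal terms. This changes neither $F$ nor $S$. Let $h\le9n$ be the new number of terms, and put $q=1/h$.

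For $i,j\in[h]$, choose $s_{ij}\in[jq,(j+1)q)$ and define
$$H_{ij}=\{y:\mu g_i(y)\ge s_{ij}\}.$$
Call the half-spaces that come from $g_0$ *horizontal*. Truncate the cone by a hyperplane on which $y_D$ is constant, to obtain a simplex $\Omega$ whose top facet lies in the interior of all horizontal half-spaces. For generic $s_{ij}$, the hyperplanes $\partial H_{ij}$ and the facet hyperplanes of $\Omega$ form a simple family.

For a simplex $\Delta\subseteq\Omega$, define three sets of half-spaces $H_{ij}$:

- $A(\Delta)$ consists of those whose interior contains $\Delta$.
- $B(\Delta)$ consists of those whose boundary strictly separates two points of $\Delta$.
- $V(\Delta)$ consists of those whose boundary contains a vertex of $\Delta$.

By simplicity, $|V(\Delta)|\le b$. Put $\nu=q|A(\Delta)|$ and $\omega=q|B(\Delta)|$. For $\nu>0$, define
$$\operatorname{cost}(\Delta)=\big((1+\omega)(1+\mu/\nu)\big)^{d^2}.$$

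A point that lies in $c$ half-spaces of index $i$ has $\mu\sigma(g_i)\ge cq$. Hence $S\ge\nu/\mu$ on $\Delta$. If $g_i$ takes both signs on $\Delta$, then $H_{ij}\in B(\Delta)$ whenever $s_{ij}<\mu\max_\Delta g_i$. There are at least $h\min\{1,\mu\max_\Delta g_i\}-2$ such $j$. Summing over these $i$ gives
$$\sum_{i\in I}\min\{1,\mu\max_\Delta g_i\}\le\omega+2.$$
Apply Lemma 15 with $s=\nu/\mu$ and with $1/\mu$ in place of $\varepsilon$. Then $W\le(1+\mu/\nu)(\omega+2)$, so
$$N^*_{1/\mu}(f,\Delta)\in O(\operatorname{cost}(\Delta))\qquad\text{if }\dim\Delta\le d\text{ and }\nu>0.\tag{5}$$

**Step 2: Triangulations.** For a set $R$ of half-spaces, cut $\Omega$ by their boundaries and let $\mathcal T(R)$ be the bottom-vertex triangulation. We use one height function for all $R$. Suppose that $\Delta$ occurs in one of these triangulations. We claim that for every $R$,
$$\Delta\in\mathcal T(R)\iff V(\Delta)\subseteq R\ \text{ and }\ B(\Delta)\cap R=\emptyset.\tag{6}$$

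The conditions are necessary, because $\Delta$ lies in a cell and each vertex lies on exactly $D$ hyperplanes of the whole family. Now assume that they hold. List the vertices $v_0,\ldots,v_j$ of $\Delta$ by decreasing height, and let $C_i$ be the smallest cell containing $v_0,\ldots,v_i$. By (G4), $\Delta\in\mathcal T(R)$ if and only if each $v_i$ is the lowest point of $C_i$. This depends only on the hyperplanes through $v_i$, which are the same for all $R\supseteq V(\Delta)$. This proves (6).

In particular, $A(\Delta)$, $B(\Delta)$ and $V(\Delta)$ are pairwise disjoint.

**Step 3: Sampling.** Let $R$ contain each half-space independently with probability $q$, and let $R'$ do so with probability $q/2$. Put
$$\mathcal G=\{\Delta\in\mathcal T(R):\mu/2\le|R\cap A(\Delta)|\le2\mu\},\qquad\mathcal G'=\{\Delta\in\mathcal T(R'):|R'\cap A(\Delta)|\le2\mu\}.$$
We claim that, with a constant $C$ depending only on $d$,
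$$\operatorname{cost}(\Delta)\Pr[\Delta\in\mathcal G]\le C\Pr[\Delta\in\mathcal G']\tag{7}$$
for every $\Delta$ that can belong to $\mathcal G$. By (6),
$$\Pr[\Delta\in\mathcal G]=q^{|V|}(1-q)^{|B|}\Pr[\mu/2\le|R\cap A|\le2\mu],$$
and there is an analogous formula for $\mathcal G'$. We compare the three factors.

First, $q^{|V|}\le2^b(q/2)^{|V|}$. Second, $(1-q)^{|B|}\le e^{-\omega/2}(1-q/2)^{|B|}$, and $e^{-\omega/2}(1+\omega)^{d^2}$ is bounded. Third,
$$(1+\mu/\nu)^{d^2}\Pr[\mu/2\le|R\cap A|\le2\mu]\in O\big(\Pr[|R'\cap A|\le2\mu]\big).$$
For $\nu\ge\mu/20$, this follows by coupling the samples so that $R'\subseteq R$. For $\nu<\mu/20$, the Chernoff bound gives
$$\Pr[|R\cap A|\ge\mu/2]\le(2e\nu/\mu)^{\mu/2}\le(2e\nu/\mu)^{d^2}.$$
So the left side is bounded, while the probability on the right is at least $\frac12$ by Markov's inequality. This proves (7).

Next we bound $|\mathcal G'|$. Let $v_0$ be the highest vertex of $\Delta\in\mathcal G'$. A half-space of $R'$ with $v_0$ in its interior belongs to $A(\Delta)\cup V(\Delta)$, so there are at most $2\mu+b$ of them. The simplex $\Delta$ is determined by a chain of cells containing $v_0$, and at most $3^D$ cells contain $v_0$.

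Apply (G3) to $R'$ together with the outer half-spaces of the facets of $\Omega$. We obtain
$$|\mathcal G'|\in O\big((|R'|+D+1)^{\lfloor D/2\rfloor}\mu^{\lceil D/2\rceil}\big).$$
The variable $|R'|$ is binomial with mean $h/2$. Summing (7) over $\Delta$ therefore yields
$$\mathbb E\sum_{\Delta\in\mathcal G}\operatorname{cost}(\Delta)\in O\big(n^{\lceil d/2\rceil}\mu^{\lfloor d/2\rfloor+1}\big).\tag{8}$$

The number of horizontal half-spaces in $R$ has mean $8\mu$ and variance at most $8\mu$. It is thus at least $2\mu$ with probability at least $\frac12$. Fix such an $R$ for which the sum in (8) is at most twice its expectation.

**Step 4: Choosing a level.** For an integer $l$ with $\mu<l\le2\mu$, let $E_l(y)$ be the $l$-th largest of the numbers $\mu g_i(y)/s_{ij}$ with $H_{ij}\in R$. This function is continuous and positively homogeneous, and it exceeds $1$ on the top facet of $\Omega$. Hence
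$$\Lambda_l=\{y\in\Omega:E_l(y)=1\}$$
meets every ray of the cone exactly once. Central projection is a homeomorphism $\Lambda_l\to\Delta_0$ that preserves $f$.

A point belongs to $\Lambda_l$ exactly when it lies in at least $l$ half-spaces of $R$ and in the interior of fewer than $l$. So $\Lambda_l$ is a closed union of cells, and hence a subcomplex of $\mathcal T(R)$ of dimension $d$. Its simplices satisfy $l-b\le|R\cap A(\Delta)|<l$, so they belong to $\mathcal G$.

By simplicity, a simplex lies in at most $D$ of the $\mu$ complexes $\Lambda_l$. By (8), some $l$ therefore satisfies
$$\sum_{\Delta\subseteq\Lambda_l}\operatorname{cost}(\Delta)\in O\big(n^{\lceil d/2\rceil}\mu^{\lfloor d/2\rfloor}\big).$$
By (5) and Lemma 14, the same bound holds for $N_{4^d/\mu}(f|_{\Lambda_l})=N_{4^d/\mu}(f|_{\Delta_0})$. Since $4^d/\mu\le\varepsilon$ and $\mu\in O(\min\{n,1/\varepsilon\})$, the proposition follows. ∎
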